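\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\OP}{O_{\rm P}}
\newcommand{\R}{\mathbb{R}}

\title{Sharp dimension thresholds for likelihood inference about the tail weight in multivariate Student~$t$ distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine up to which dimension $k$ the likelihood can be trusted for inference about the tail weight $\nu>1$ of a Student $t$ distribution with unspecified location and scatter. With $n$ observations, the model may have about $n^2/2$ nuisance parameters. Nevertheless, Wilks' theorem holds, and the maximum likelihood estimator is efficient, if and only if $n-k$ is of larger order than $n^{1/2}$. The only exception is $\nu=2$, where the critical order is $n^{1/4}$. Consistency survives down to an explicit gap $n-k$ of order $\log n$, which we locate to within one dimension; below it, the estimator selects the Gaussian model. By contrast, the efficient score test based on the sample mean and covariance already has the wrong level when $k$ is of order $n^{1/2}$.
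\end{abstract}

\section{Introduction}

The $k$-variate Student $t$ distribution with location $\mu$, scatter $\Sigma$ and tail weight $\nu$ has density
$$f_{\mu,\Sigma,\nu}(x)=c_{\nu,k}|\Sigma|^{-1/2}\Big(1+\frac{\|\Sigma^{-1/2}(x-\mu)\|^2}{\nu}\Big)^{-\frac{\nu+k}{2}},\qquad c_{\nu,k}=\frac{\Gamma(\frac{\nu+k}{2})}{(\pi\nu)^{k/2}\Gamma(\frac\nu2)},$$
and $\nu=\infty$ stands for the Gaussian law. Ley and Neven (2013) test $\mathcal H_0:\nu=\nu_0$ by evaluating the efficient score for $\nu$ at estimators of $\mu$ and $\Sigma$. For fixed $k$, they show that all root-$n$ consistent estimators lead to the same asymptotic behavior as the likelihood ratio (LR) test, so that maximum likelihood (ML) can be dispensed with.

Their financial example has $k=22$, hence $275$ nuisance parameters, and much larger portfolios are common. This suggests a question about the benchmark itself. \emph{Up to which dimension does the LR test for the tail weight remain valid, and is it then still interchangeable with the simpler test?}

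The general theory is discouraging. Wilks' theorem usually requires the number $p$ of parameters to be small compared with a fractional power of $n$ (Portnoy, 1988; He \emph{et al.}, 2021), and in logistic regression it fails when $p$ is proportional to $n$ (Sur \emph{et al.}, 2019). For a profile likelihood, Andresen and Spokoiny (2014) need $p^2/n\to0$ and show that this cannot be improved in general. Here $p$ is about $k^2/2$, so their condition would read $k=o(n^{1/4})$.

Results closer to the $t$ model do not settle the matter. Pascal \emph{et al.} (2021) and Ollila \emph{et al.} (2023) design other estimators of $\nu$ for large $k$ and assess them by simulation. In $t$ regression, Ng \emph{et al.} (2026) find numerically that the ML estimator of $\nu$ deteriorates as covariates are added. Couillet \emph{et al.} (2015), Zhang \emph{et al.} (2016) and Romanov \emph{et al.} (2023) approximate the individual weights of Maronna's and Tyler's scatter estimators when $k/n$ stays away from $0$ and $1$. Inference about $\nu$, however, requires the average of the log-weights to precision $o(n^{-1/2})$, and the breakdown will turn out to occur only when $k/n\to1$. We know of no earlier limit theorem for the LR test or the ML estimator of $\nu$ in growing dimension.

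In this paper we treat all sequences $k=k_n\le n-2$. For a true value $\nu_0>1$ different from $2$, the answer is as follows, where $d_n$ is an explicit quantity of order $\log n$.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
gap $n-k$ & ML estimator of $\nu$ & LR statistic under $\mathcal H_0$\\\hline
$\gg\sqrt n$ & efficient & $\chi^2_1$\\
$\sim c\sqrt n$ & normal, with a shifted mean & non-central $\chi_1^2$\\
above $d_n$, $\ll\sqrt n$ & consistent, dominated by its bias & diverges\\
below $d_n$ & equal to $\infty$ & diverges\\\hline
\end{tabular}
\end{center}
The bias is upward for $\nu_0>2$ and downward for $\nu_0<2$. At $\nu_0=2$ its leading term vanishes, and $n^{1/4}$ replaces $\sqrt n$. The simpler test does not share this robustness to the dimension.

\subsection{Reduction to a scalar problem via Gale duality}

The $t$ likelihood gives each observation a weight, and the profile score for $\nu$ depends on the data only through the average log-weight. The $n$ weights are coupled through a $k\times k$ matrix. We show that this matrix can be replaced by a single scalar.

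For $k<n/2$, this amounts to acting as if the location were known and the scatter were known up to scale. For larger $k$ we first pass to the space of affine dependencies among the observations. It describes $n$ points in dimension $n-k-1$, called the \emph{Gale dual} of the sample. The Gale dual of a Gaussian sample is again Gaussian; see Frick \emph{et al.} (2025) and Kabluchko (2026), who exploit this in stochastic geometry. In a $t$ sample the random scales get inverted, so that the dual is essentially a variance-gamma sample. The thresholds above come from this dual sample.

\subsection{Outline of the paper}

Section 2 fixes the notation and states the scalar approximation, our main technical result. Section 3 derives from it an expansion of the profile score, the threshold for consistency and the threshold for Wilks' theorem. Section 4 deals with the test based on the sample mean and covariance, and Section 5 offers final comments. The longer proofs are collected in the Appendix.

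\section{A scalar approximation of the profile likelihood}

Let $X_1,\dots,X_n$ be independent with density $f_{\mu,\Sigma,\nu_0}$. The value $\nu_0\in(1,\infty)$ is fixed, while $\mu$, $\Sigma$ and $k\in\{1,\dots,n-2\}$ may depend on $n$ in any way. Put
$$r:=n-k-1,\qquad m:=\min(k,r).$$

\subsection{Notation and definitions}

The profile log-likelihood is $\ell(\nu):=\sup_{\mu,\Sigma}\sum_i\log f_{\mu,\Sigma,\nu}(X_i)$. We let $\hat\nu$ be a maximizer of $\ell$ over $[1,\infty]$, and $\Lambda:=2(\ell(\hat\nu)-\ell(\nu_0))$ the LR statistic. Some lower bound on $\nu$ is needed. Indeed, taking $\mu=X_1$ and shrinking $\Sigma$ shows that $\ell(\nu)=\infty$ for $\nu<k/(n-1)$ (see Fern\'andez and Steel, 1999), so $1$ is the smallest bound that suits all dimensions.

We write $\av x:=n^{-1}\sum_ix_i$ for scalars, vectors or matrices $x_1,\dots,x_n$. With $\psi$ the digamma function, set
$$\varphi(x):=\log(x/2)-\psi(x/2),\qquad G(x):=x\log(x/2)-x-2\log\Gamma(x/2).$$
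Then $G'=\varphi$, the function $\varphi$ is strictly decreasing, and $1/x<\varphi(x)<2/x$. As $x\to\infty$,
\begin{equation}\label{stirling}
\varphi(x)=\frac1x+\frac1{3x^2}+O(x^{-4}),\qquad G(x)=\log\frac{x}{4\pi}+o(1).
\end{equation}

In terms of the weight $u=(\nu_0+k)/(\nu_0+\|\Sigma^{-1/2}(X-\mu)\|^2)$, the score for $\nu$ is $\frac12\{\varphi(\nu_0)-\varphi(\nu_0+k)+\log u-u+1\}$. Since $\nu_0u/(\nu_0+k)$ is Beta$(\nu_0/2,k/2)$,
$${\rm E}u=1,\qquad {\rm Var}\,u=\frac{2k}{\nu_0(\nu_0+k+2)},\qquad \frac{{\rm Cov}(\log u,u)}{{\rm Var}\,u}=\beta:=\frac{\nu_0+k+2}{\nu_0+k}.$$
The score for $\nu$ is orthogonal to the scores for location and shape, and the score for scale is proportional to $u-1$. The efficient score and the efficient information ($\Gamma_{33}^*$ in Ley and Neven, 2013) are therefore
\begin{align}
\mathcal S(u)&:=\tfrac12\{\varphi(\nu_0)-\varphi(\nu_0+k)+\log u-\beta(u-1)\},\label{score}\\
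\mathcal I_k&:=\frac14\Big\{\psi'\Big(\frac{\nu_0}2\Big)-\psi'\Big(\frac{\nu_0+k}2\Big)\Big\}-\frac{k(\nu_0+k+2)}{2\nu_0(\nu_0+k)^2}.\nonumber
\end{align}
The $\mathcal I_k$ are positive and converge to $\mathcal I_\infty:=-\varphi'(\nu_0)/2>0$. The statistic of Ley and Neven is $(n\mathcal I_k)^{-1/2}\sum_i\mathcal S(u_i)$, with the weights computed from estimators of $\mu$ and $\Sigma$. For the ML estimators under $\mathcal H_0$, it is the Rao statistic $Q:=\ell'(\nu_0)/\sqrt{n\mathcal I_k}$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Following Erd\H os \emph{et al.} (2013), $x\prec y$ and $x=O_\prec(y)$ mean that, for every $\varepsilon>0$, $|x|\le n^\varepsilon y$ w.o.p. Such bounds are always uniform in the indices $i,j\le n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

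\subsection{The likelihood in terms of the weights}

Let $Y$ be the $n\times(k+1)$ matrix with rows $(1,X_i^\top)$, and $\mathcal E$ its column space. Almost surely, none of its maximal minors vanishes. For $\theta\in\R^n$ put $u_i=e^{\theta_i}$ and $U=\diag(u_i)$. Let $P(\theta)$ be the orthogonal projection onto $U^{1/2}\mathcal E$, with diagonal entries $h_i(\theta)\in(0,1)$, and set
$$T(\theta):=\log\av{e^\theta}-\av\theta\ge0,\qquad F(\theta):=(k+1)\av\theta-\log\frac{|Y^\top UY|}{|Y^\top Y|}.$$
Adding a constant to all $\theta_i$ changes none of these objects. We abbreviate $a:=\nu-1$.

The next lemma assembles familiar devices: the weights of the EM algorithm (Liu and Rubin, 1995), the lifting to dimension $k+1$ (Kent and Tyler, 1991), and the convexity argument of Barthe (1998).

\begin{lemma}\label{lem:profile}
For $1\le\nu<\infty$, the function $F-aT$ has a unique maximizer $\hat\theta=(\log\hat u_i)$ with $\av{\hat u}=1$, and
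\begin{equation}\label{likeq}
nh_i(\hat\theta)=k+1-a(\hat u_i-1),\qquad i=1,\dots,n.
\end{equation}
The supremum $\ell(\nu)$ is attained at $\hat\mu=\av{\hat uX}$, $\hat\Sigma=\av{\hat uXX^\top}-\hat\mu\hat\mu^\top$, and $\hat u_i=(\nu+k)/(\nu+\|\hat\Sigma^{-1/2}(X_i-\hat\mu)\|^2)$. With $M(\nu):=\max(F-aT)$ and $\hat T(\nu):=T(\hat\theta)$,
\begin{equation}\label{profile}
\frac2n(\ell(\nu)-\ell(\infty))=M(\nu)-\int_\nu^{\nu+k}\varphi,\qquad \frac2n\ell'(\nu)=\varphi(\nu)-\varphi(\nu+k)-\hat T(\nu).
\end{equation}
The function $\hat T$ is non-increasing, and for $a>r$,
\begin{equation}\label{Mbound}
0\le M(\nu)\le n^2\av{(1-h(0))^2}/a.
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $|Y^\top UY|=\sum_J|Y_J|^2\exp(\sum_{i\in J}\theta_i)$, where $J$ runs over all sets of $k+1$ rows and all coefficients are positive. Modulo constants, $F$ is thus strictly concave and tends to $-\infty$ at infinity. As $T$ is convex and non-negative, $\hat\theta$ exists and is unique, and (\ref{likeq}) says that the gradient vanishes. The maximum $M$ of functions affine in $\nu$ is convex, and uniqueness gives $M'=-\hat T$.

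For $x\ge0$,
$$-(\nu+k)\log(1+x/\nu)=(\nu+k)\{1-\log(1+k/\nu)\}+\max_{u>0}\{(\nu+k)\log u-u(\nu+x)\},$$
with the maximum at $u=(\nu+k)/(\nu+x)$. Introduce one $u_i$ per observation. Maximizing over $(\mu,\Sigma)$ gives $\mu=\av{uX}/\av u$ and $\Sigma=\av{u(X-\mu)(X-\mu)^\top}$. Maximizing next over a common factor of the $u_i$ gives $\av u=1$, and then $|\Sigma|=|Y^\top UY/n|$. Hence
$$2\ell(\nu)/n=2\log c_{\nu,k}-(\nu+k)\log(1+k/\nu)-\log|Y^\top Y/n|+M(\nu).$$
Subtracting $2\ell(\infty)/n=-k\log(2\pi e)-\log|Y^\top Y/n|$ leaves $M(\nu)-G(\nu+k)+G(\nu)$, which proves (\ref{profile}).

Finally, concavity gives $F(\theta)\le\av{y\theta}$, where $y_i=n(1-h_i(0))-r>-r$ and $\av y=0$. For $a>r$, Gibbs' inequality yields
$$F-aT\le a\{\av{(1+y/a)\theta}-\log\av{e^\theta}\}\le a\av{(1+y/a)\log(1+y/a)}\le\av{y^2}/a.$$
Together with $F(0)=T(0)=0$, this implies (\ref{Mbound}).
\end{proof}

In particular, $\ell$ is continuous on $[1,\infty]$, so $\hat\nu$ exists. Moreover, $\hat\nu$, $\Lambda$ and $Q$ depend on the data only through $\mathcal E$. We may therefore take $\mu=0$ and $\Sigma=I$, and our results are automatically uniform in $(\mu,\Sigma)$.

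\subsection{The approximation theorem}

Let $w_1,\dots,w_n$ be independent $\chi^2_{\nu_0}/\nu_0$ variables and, independently, let $z_1,\dots,z_n$ be independent standard Gaussian vectors of $\R^m$. We generate $\mathcal E$ from them in one of two ways.

\emph{Direct case: $k\le r$.} Take $X_i=z_i/\sqrt{w_i}$, and define
\begin{equation}\label{direct}
\tilde u_i:=\frac{\nu+k}{\nu+\gamma\|z_i\|^2/w_i}.
\end{equation}

\emph{Dual case: $r<k$.} Let $W=\diag(w_i)$ and let $\omega$ be the unit vector proportional to $(\sqrt{w_i})$. For a $t$ sample with mixing variables $w_i$, the space $W^{1/2}\mathcal E$ is spanned by $\omega$ and $k$ independent standard Gaussian vectors of $\R^n$. Given $w$, its orthogonal complement $W^{-1/2}\mathcal E^\perp$ is a uniformly distributed $r$-dimensional subspace of $\omega^\perp$. Such a subspace is spanned by $r$ independent Gaussian vectors projected onto $\omega^\perp$. We may thus take for $\mathcal E^\perp$ the column space of the $n\times r$ matrix $B$ with rows
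\begin{equation}\label{gale}
B_i=\sqrt{w_i}\,z_i-w_i\bar z,\qquad\bar z:=\av{\sqrt w\,z}/\av w.
\end{equation}
For $a<r$, define $\tilde u_i>0$ by
\begin{equation}\label{dual}
\tilde u_i\{r+a(\tilde u_i-1)\}=\gamma w_i\|z_i\|^2.
\end{equation}

In both cases the $\tilde u_i$ are strictly monotone in $\gamma$, and $\gamma=\gamma(\nu)>0$ is chosen so that $\av{\tilde u}=1$. Put $\tilde\theta_i:=\log\tilde u_i$ and $\tilde T(\nu):=T(\tilde\theta)=-\av{\log\tilde u}$.

\begin{theorem}\label{th:approx}
Suppose that $r\to\infty$. Then $\log(\hat u_i/\tilde u_i)\prec n^{-1/2}$ for every fixed $\nu\ge1$, and
$$\sup_{1\le\nu\le\log^2r}|\hat T(\nu)-\tilde T(\nu)|\prec(nm)^{-1/2}.$$
In the direct case, this supremum is moreover $\oP(n^{-1/2})$ for every sequence $k$.
\end{theorem}

The proof is in the Appendix. The gain of $m^{-1/2}$ from the individual weights to their average is what makes distributional results possible.

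\section{Likelihood inference for tail weight in high dimension}

We first expand the profile score near $\nu_0$ (Section 3.1). We then compare the resulting local maximum with the Gaussian end of the parameter space (Section 3.2), and finally turn to the tests (Section 3.3). The proofs are given in the Appendix.

\subsection{The drift of the profile score}

The effect of the nuisance parameters is summarized by the deterministic sequence
\begin{equation}\label{drift}
\delta_n:=\frac12\sqrt{\frac n{\mathcal I_k}}\left[\frac{\nu_0-2}{\nu_0\,r}-\frac1{r^2}\Big\{\frac13+\frac{(\nu_0-1)(\nu_0-2)(\nu_0+5)}{\nu_0^2}\Big\}\right].
\end{equation}

\begin{lemma}\label{lem:score}
Suppose that $r\to\infty$. There are random variables $N_n\stackrel{\mathcal L}\to\mathcal N(0,1)$ such that, uniformly on any neighborhood of $\nu_0$ whose radius tends to zero,
$$\frac{\ell'(\nu)}{\sqrt{n\mathcal I_k}}=N_n+\delta_n-\sqrt{n\mathcal I_k}\,(\nu-\nu_0)(1+\oP(1))+\oP(1)+\OP(\sqrt n/r^3).$$
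If the true tail weight is $\nu_0+\tau/\sqrt n$ with $\tau$ fixed, the same expansion holds, and $N_n-\tau\sqrt{\mathcal I_k}\stackrel{\mathcal L}\to\mathcal N(0,1)$.
\end{lemma}

Thus the drift is governed by the number $r$ of observations left over, and not by the number of parameters.

\subsection{The threshold for consistency}

When $r$ is small, the profile likelihood has a second mode at $\nu=\infty$. The two modes exchange roles when $n-k$ crosses
$$d_n:=\frac1{\varphi(\nu_0)}\Big\{\log\frac n{4\pi e}+\nu_0+2\log\Gamma\Big(\frac{\nu_0}2\Big)-\nu_0\,\psi\Big(\frac{\nu_0}2\Big)\Big\}.$$

\begin{theorem}\label{th:cons}
\begin{enumerate}[(i)]
\item If $\liminf(n-k-d_n)>0$, then $\hat\nu\to\nu_0$ in probability, and
$$\sqrt{n\mathcal I_k}\,(\hat\nu-\nu_0)=N_n+\delta_n+\oP(1+|\delta_n|),\qquad\Lambda=(N_n+\delta_n)^2+\oP(1+\delta_n^2).$$
\item If $\limsup(n-k-d_n)<0$, then ${\rm P}(\hat\nu=\infty)\to1$.
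\end{enumerate}
\end{theorem}

Since $n-k$ is an integer, at most one dimension per sample size is left undecided. For instance, $d_n\approx4.69\log n-6.9$ for $\nu_0=5$, and $d_n\approx9.68\log n-21.6$ for $\nu_0=10$.

\subsection{The threshold for Wilks' theorem}

\begin{theorem}\label{th:wilks}
Let $R_n:=n^{1/2}$ if $\nu_0\ne2$, and $R_n:=n^{1/4}$ if $\nu_0=2$.
\begin{enumerate}[(i)]
\item The following three statements are equivalent:
$$\Lambda\stackrel{\mathcal L}\to\chi_1^2;\qquad\sqrt{n\mathcal I_k}\,(\hat\nu-\nu_0)\stackrel{\mathcal L}\to\mathcal N(0,1);\qquad(n-k)/R_n\to\infty.$$
When they hold, $\Lambda=Q^2+\oP(1)$. The two-sided LR and Rao tests of nominal level $\alpha$ then have power
$$\Phi(-z_{\alpha/2}+\tau\sqrt{\mathcal I_k})+\Phi(-z_{\alpha/2}-\tau\sqrt{\mathcal I_k})+o(1)$$
against $\nu_0+\tau/\sqrt n$, where $\Phi$ is the standard normal distribution function and $\Phi(-z_{\alpha/2})=\alpha/2$.
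\item If $(n-k)/R_n\to c\in(0,\infty)$, then $Q$ and $\sqrt{n\mathcal I_k}(\hat\nu-\nu_0)$ are asymptotically $\mathcal N(\delta,1)$, and $\Lambda$ is asymptotically $\chi_1^2$ with non-centrality $\delta^2$, where
$$\delta=\frac{\nu_0-2}{2\nu_0c\sqrt{\mathcal I_\infty}}\quad(\nu_0\ne2),\qquad\delta=-\frac1{6c^2\sqrt{\mathcal I_\infty}}\quad(\nu_0=2).$$
\item If $(n-k)/R_n\to0$, then $\Lambda$ and $\sqrt n|\hat\nu-\nu_0|$ tend to infinity in probability.
\end{enumerate}
\end{theorem}

The power in (i) is the expression obtained by Ley and Neven (2013) for fixed $k$. It remains correct, with no adjustment of the test, for $k\sim0.99\,n$ and even for $k=n-\lfloor n^{0.51}\rfloor$. As $\delta_n$ is known under $\mathcal H_0$, one can go further by recentering: Lemma \ref{lem:score} shows that $Q-\delta_n$ is asymptotically standard normal, and yields the same local power, whenever $(n-k)/n^{1/6}\to\infty$.

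\section{The test based on the sample mean and covariance}

One might suspect that Theorem \ref{th:wilks} merely reflects the orthogonality of the efficient score to the nuisance scores. It does not. Let $Q_{MeCov}$ be the statistic of Ley and Neven computed from the sample mean and $1-2/\nu_0$ times the sample covariance matrix.

\begin{theorem}\label{th:mecov}
If $\nu_0>8$ and $k/\sqrt n\to c\in(0,\infty)$, then under $\mathcal H_0$,
$$Q_{MeCov}\stackrel{\mathcal L}\to\mathcal N\Big(\frac c{\nu_0\sqrt{\mathcal I_\infty}},1\Big).$$
\end{theorem}

The same efficient score thus loses its level when $k$ is of order $\sqrt n$ if moment estimators are plugged in, but only when $n-k$ is of order $\sqrt n$ if ML estimators are used.

\section{Final comments}

In fixed dimension, the choice of the nuisance estimators is immaterial to first order. In high dimension it matters, and the numerical effort of maximum likelihood pays off: the ordinary LR test stays valid until the dimension has used up all but a multiple of $\sqrt n$ observations.

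Our statements are limit theorems for a fixed $\nu_0>1$. We have not studied their finite-sample accuracy, nor the boundary case $n-k-d_n\to0$. The formula for $d_n$ suggests that lighter tails need a wider gap, and it would be interesting to let $\nu_0$ grow with $n$.

\appendix
\section{Technical proofs}

It suffices to prove each claim along a subsequence of any given subsequence. We therefore assume that we are always in the direct case or always in the dual case, and that $m$ is constant or tends to infinity. We also assume that either $m\prec1$ (\emph{$m$ is small}) or $m\ge n^\eta$ for some $\eta>0$ (\emph{$m$ is large}). Note that $m<n/2$.

We use the following standard facts, often conditionally (see Vershynin, 2018).
\begin{enumerate}[(F1)]
\item For independent centered $x_i$ whose moments of each order are uniformly bounded, $\sum c_ix_i\prec(\sum c_i^2)^{1/2}$. For independent random signs, $\sum_{i\ne j}c_{ij}x_ix_j\prec(\sum c_{ij}^2)^{1/2}$.
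\item For independent centered symmetric matrices $A_i$ of order at most $n$ with $\|A_i\|\le C$, $\|\sum A_i\|\prec\|\sum{\rm E}A_i^2\|^{1/2}+C$.
\item The singular values of an $N\times m$ standard Gaussian matrix, $N\ge m$, lie within $\sqrt m+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.
\item For $s$ uniform on the unit sphere of $\R^m$, $s^\top As-\tr A/m\prec\|A\|/\sqrt m$.
\item Over a class of sets of Vapnik--Chervonenkis dimension $o(n)$, the empirical frequencies of $n$ i.i.d.\ points are w.o.p.\ uniformly within any fixed distance of the probabilities.
\end{enumerate}

Write $s_i:=z_i/\|z_i\|$ and $\xi_i:=\|z_i\|^2/m$. The $s_i$ are independent, uniform on the sphere, and independent of the $\sigma$-field $\mathcal F$ generated by the $(w_i,\xi_i)$. We have $w_i\prec1$ and $\xi_i-1\prec m^{-1/2}$. Define $\mathcal F$-measurable $\rho_i>0$ by
$$\rho_i^2:=\begin{cases}\gamma\tilde u_i\|z_i\|^2/w_i=k-\nu(\tilde u_i-1)&\text{(direct case)},\\ \gamma w_i\|z_i\|^2/\tilde u_i=r+a(\tilde u_i-1)&\text{(dual case)}.\end{cases}$$
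In both cases $\av{\rho^2}=m$.

\subsection*{Two auxiliary lemmas}

The first lemma is deterministic: an approximate solution of (\ref{likeq}) is close to the exact one. Franks and Moitra (2020) obtain stability of Tyler's estimator from a spectral gap; we use the contraction coefficient of Dobrushin (1956) instead. Let $\osc x:=\max_ix_i-\min_ix_i$ and $\logit x:=\log(x/(1-x))$. Define the stochastic matrix $K(\theta)$ by $K_{ii}=0$ and
$$K_{ij}(\theta):=\frac{P_{ij}(\theta)^2}{h_i(\theta)(1-h_i(\theta))},\qquad j\ne i.$$

\begin{lemma}\label{lem:stab}
\begin{enumerate}[(i)]
\item The Jacobian of $\theta\mapsto(\logit h_i(\theta))$ is $I-K(\theta)$. Moreover, $\sum_j|K_{ij}(\theta+\Delta)-K_{ij}(\theta)|\le\osc\Delta$ for all $i$, $\theta$ and $\Delta$.
\item Suppose that $t_i:=k+1-a(\tilde u_i-1)\in(0,n)$ for all $i$, and put $\zeta_i:=\logit h_i(\tilde\theta)-\logit(t_i/n)$. Suppose also that $\sum_j\min(K_{ij}(\tilde\theta),K_{lj}(\tilde\theta))\ge\kappa>0$ for all $i,l$, and that $\osc\zeta<\kappa^2/2$. Then $\max_i|\hat\theta_i-\tilde\theta_i|\le2\osc(\zeta)/\kappa$.
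\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $D=\diag(\Delta_i)$, the derivative of $P$ in the direction $\Delta$ is $\dot P=\frac12\{(I-P)DP+PD(I-P)\}$. Its diagonal entries are $\sum_{j\ne i}P_{ij}^2(\Delta_i-\Delta_j)$, which gives the Jacobian.

Let $e_i$ be the $i$th basis vector and $p_i:=Pe_i-h_ie_i$. Then $\|p_i\|^2=h_i(1-h_i)$, and the $i$th row of $K$ consists of the squared coordinates of $p_i/\|p_i\|$. Subtracting a constant from $\Delta$, we may assume $\Delta_i=0$. Then $\dot Pe_i=\frac12(I-2P)Dp_i$, and $I-2P$ is orthogonal, so $\|\dot p_i\|\le\frac12\osc(\Delta)\|p_i\|$. The unit vector $p_i/\|p_i\|$ thus moves at speed at most $\frac12\osc\Delta$, and the Cauchy--Schwarz inequality gives the claim.

(ii) Let $\Delta=\hat\theta-\tilde\theta$ and $\bar K=\int_0^1K(\tilde\theta+x\Delta)\,dx$. By (\ref{likeq}), $nh_i(\hat\theta)-t_i=-a\tilde u_i(e^{\Delta_i}-1)$. Hence $\logit h_i(\hat\theta)-\logit(t_i/n)=-c_i\Delta_i$ for some $c_i\ge0$, and (i) gives
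\begin{equation}\label{lin}
(1+c_i)\Delta_i=(\bar K\Delta)_i-\zeta_i.
\end{equation}
As $\av{\hat u}=\av{\tilde u}$, we have $\min\Delta_i\le0\le\max\Delta_i$. Therefore $\max|\Delta_i|\le\osc\Delta\le\osc(\bar K\Delta)+\osc\zeta$.

A stochastic matrix whose rows overlap pairwise by at least $\kappa$ contracts $\osc$ by the factor $1-\kappa$. By (i), the rows of $K(\tilde\theta+x\Delta)$ overlap by at least $(\kappa-x\osc\Delta)_+$. So
$$\osc\zeta\ge\osc\Delta\int_0^1(\kappa-x\osc\Delta)_+\,dx\ge\frac\kappa2\min(\osc\Delta,\kappa).$$
The hypothesis on $\osc\zeta$ forces the minimum to be $\osc\Delta$.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $r\to\infty$. Simultaneously for all $\nu\in[1,\log^2r]$, the quantities $\gamma$, $1/\gamma$, $\tilde u_i$, $w_i/\tilde u_i$, $\rho_i^2-m$ and $\tilde T'(\nu)$ are $O_\prec(1)$. If $m$ is large, $\log(\tilde u_i/w_i)\prec m^{-1/2}$. In the direct case, $1/\av{\tilde u\rho^2}\prec1$. In the dual case, $\tilde u_i\le4w_i\xi_i$ w.o.p.
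\end{lemma}

\begin{proof}
The events below do not depend on $\nu$. The bound on $\rho_i^2-m$ follows from that on $\tilde u_i$. Differentiating $\av{\tilde u}=1$ in $\nu$ gives $\av{\tilde u\tilde\theta'}=0$.

\emph{Dual case.} With $\lambda:=a/r\to0$ and $x_i:=w_i\xi_i$, equation (\ref{dual}) and its average read
\begin{equation}\label{dual2}
\tilde u_i\{1+\lambda(\tilde u_i-1)\}=\gamma x_i,\qquad\gamma\av x=1+\lambda\av{(\tilde u-1)^2}.
\end{equation}
For any trial value of $\gamma$, the first equation implies $\gamma x_i-\lambda\tilde u_i^2\le\tilde u_i\le2\gamma x_i$. At $\gamma=2$ we get $\av{\tilde u}\ge2\av x-16\lambda\av{x^2}>1$ w.o.p. So the true $\gamma$ is at most $2$, and $\tilde u_i\le4x_i$. The second equation now gives $\gamma\ge1/2$ w.o.p.\ and $\gamma-1\prec r^{-1/2}$. Since ${\rm P}(\xi_i\le y)\le(ey)^{r/2}$ and $r\to\infty$, we have $1/\xi_i\prec1$. The claims on $w_i/\tilde u_i=\{1+\lambda(\tilde u_i-1)\}/(\gamma\xi_i)$ follow.

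Differentiating (\ref{dual}) gives $(1+a\tilde u_i/\rho_i^2)\tilde\theta_i'=\gamma'/\gamma-(\tilde u_i-1)/\rho_i^2$. The $\tilde\theta_i'$ are neither all positive nor all negative, and $\rho_i^2\ge1$. Hence $\gamma'/\gamma\prec1$ and $\tilde\theta_i'\prec1$.

\emph{Direct case.} Here $\tilde u_i/w_i=(\nu+k)/(\nu w_i+\gamma k\xi_i)$. If $k$ is large, this is $\gamma^{-1}(1+O_\prec(k^{-1/2}))$ uniformly over trial values $\gamma\in[1/2,2]$. By monotonicity, the true $\gamma$ is $1+O_\prec(k^{-1/2})$.

If $k$ is small, then $\tilde u_i\le1+k\prec1$. For each $\varepsilon>0$ there is $c>0$ such that, w.o.p., at most a proportion $n^{-c}$ of the $\|X_i\|^2$ lie outside $[n^{-\varepsilon},n^\varepsilon]$. Then
$$1=\av{\tilde u}\le(\nu+k)(n^{-c}+n^\varepsilon/\gamma),\qquad1\le\av{\rho^2}\le(\nu+k)(n^{-c}+n^\varepsilon\gamma),$$
so $\gamma+1/\gamma\prec1$.

In both situations the claims on $\tilde u_i/w_i$ follow. Since $\tilde u_i\rho_i^2=\gamma k(\tilde u_i/w_i)^2w_i\xi_i$, we get $1/\av{\tilde u\rho^2}\prec1$. Finally, $(\nu+k)\tilde\theta_i'=1-\tilde u_i-\rho_i^2\gamma'/\gamma$. Thus $\gamma'/\gamma=-\av{(\tilde u-1)^2}/\av{\tilde u\rho^2}\prec1$, and $\tilde T'\prec1$.
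\end{proof}

\subsection*{Proof of Theorem \ref{th:approx}}

It is enough to prove $\prec$-bounds along an arbitrary deterministic sequence $\nu\in[1,\log^2r]$. They then hold simultaneously on a grid of mesh $n^{-2}$. The bounds on $\hat T-\tilde T$ extend to the whole interval, because $\hat T$ is monotone and $\tilde T'\prec1$.

Put $\Delta=\hat\theta-\tilde\theta$, so that $\hat T-\tilde T=-\av\Delta$. Define
\begin{align*}
\alpha_i&=\sqrt{\tilde u_i},&v_i&=(\alpha_i,\rho_is_i^\top)^\top,&\tau_i&=t_i=\rho_i^2+\tilde u_i&&\text{(direct case)},\\
\alpha_i&=w_i/\sqrt{\tilde u_i},&v_i&=\rho_is_i-\sqrt\gamma\,\alpha_i\bar z,&\tau_i&=n-t_i=\rho_i^2&&\text{(dual case)}.
\end{align*}
Then $\alpha_i\prec1$, $\tau_i\ge1$ and $\tau_i=m+O_\prec(1)$. Let $H$ be the projection onto the column space of the matrix with rows $v_i^\top$. This space is $\tilde U^{1/2}\mathcal E$ in the direct case and $\tilde U^{-1/2}\mathcal E^\perp$ in the dual case, so $H$ is $P(\tilde\theta)$ or $I-P(\tilde\theta)$. Consequently, with a sign that depends only on the case,
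$$\zeta_i=\pm\{\logit H_{ii}-\logit(\tau_i/n)\},\qquad K_{ij}:=K_{ij}(\tilde\theta)=\frac{H_{ij}^2}{H_{ii}(1-H_{ii})}\quad(j\ne i).$$

\medskip\noindent\textbf{Part A: $m$ is small.} We have $\|\bar z\|\prec n^{-1/2}$, $\av{\tilde u}=1$ and $\av{\rho^2}=m$. Applying (F1) entrywise, given $\mathcal F$, yields
\begin{equation}\label{gram}
\av{vv^\top}=I+O_\prec(n^{-1/2}),\qquad nH_{ij}=v_i^\top v_j+O_\prec(n^{-1/2}).
\end{equation}
Since $\|v_i\|^2=\tau_i+O_\prec(n^{-1/2})$, it follows that $\zeta_i\prec n^{-1/2}$.

To bound $\kappa$, let $z_j^+=(\sqrt{w_j},z_j^\top)^\top$ in the direct case and $z_j^+=z_j$ in the dual case. As $\sqrt{w_j}$ has a bounded density, the density of $y^\top z_j^+$ is bounded uniformly over $m$ and over unit vectors $y$. By (F5), there is $c>0$ such that, w.o.p., every slab $\{|y^\top x|\le c\}$ contains at most $n/4$ of the $z_j^+$. In the two cases respectively,
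$$v_j=(\tilde u_j/w_j)^{1/2}\diag(1,\sqrt\gamma I)z_j^+\qquad\text{and}\qquad v_j=(\rho_j/\|z_j\|)z_j^++O_\prec(n^{-1/2}).$$
Fix $\varepsilon>0$. By Lemma \ref{lem:apriori} and (\ref{gram}), w.o.p.\ each row of $K$ has at least $3n/4-1$ entries larger than $n^{-1-\varepsilon}$. Any two rows share $n/2-2$ such positions, so we can take $1/\kappa\prec1$. Lemma \ref{lem:stab} gives $\Delta_i\prec n^{-1/2}$, and hence $\av\Delta\prec(nm)^{-1/2}$.

In the direct case we improve this to $\av\Delta\prec1/n$. By Lemma \ref{lem:profile} and (\ref{gram}), we can write
$$\sqrt\gamma\,\hat\mu=b,\qquad(\gamma\hat\Sigma)^{-1}=(1+\sigma)I+A,\qquad\tr A=0,\qquad\|b\|+|\sigma|+\|A\|\prec n^{-1/2}.$$
Now $(\nu+k)e^{-\Delta_i}=\nu\tilde u_i+(\rho_is_i-\alpha_ib)^\top(\gamma\hat\Sigma)^{-1}(\rho_is_i-\alpha_ib)$, and $\nu\tilde u_i+\rho_i^2=\nu+k$. Hence
$$-(\nu+k)\Delta_i=\sigma\rho_i^2+\rho_i^2s_i^\top As_i-2\alpha_i\rho_is_i^\top b+O_\prec(1/n).$$
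For $\mathcal F$-measurable $y_i\prec1$, both $\av{y\rho^2(ss^\top-I/k)}$ and $\av{y\alpha\rho s}$ are $O_\prec(n^{-1/2})$ by (F1). Therefore
$$-(\nu+k)\av{y\Delta}=\sigma\av{y\rho^2}+O_\prec(1/n).$$
From $\av{\tilde u(e^\Delta-1)}=0$ we get $\av{\tilde u\Delta}\prec1/n$. The choice $y=\tilde u$ thus gives $\sigma\prec1/n$, and then $y=1$ gives $\av\Delta\prec1/n$.

\medskip\noindent\textbf{Part B: $m$ is large.} Put $\epsilon:=(nm)^{-1/2}$. A quantity that is $O_\prec(\epsilon)$ is now $\oP(n^{-1/2})$.

\emph{Step 1: the diagonal without the location.} Let $\Pi$ be the projection onto the column space of the matrix with rows $\rho_is_i^\top$. Let $S=\av{\rho^2ss^\top}$ and $S_*=m\av{ss^\top}$, and let a superscript $(i)$ indicate that the $i$th term is omitted. By (F3) and $\xi_i-1\prec m^{-1/2}$, the eigenvalues of $S_*$ and $S_*^{(i)}$ lie in $[1/20,4]$ w.o.p. Since $S-S_*=\av{(\rho^2-m)(ss^\top-I/m)}$, fact (F2) gives
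$$\|S_*^{(i)}-I\|\prec\sqrt{m/n},\qquad\|S^{(i)}-S_*^{(i)}\|\prec\epsilon.$$
By the Sherman--Morrison formula, $\Pi_{ii}/(1-\Pi_{ii})=(\rho_i^2/n)s_i^\top(S^{(i)})^{-1}s_i$. Therefore
\begin{equation}\label{chi}
\logit\Pi_{ii}-\logit(\rho_i^2/n)=\chi_i+O_\prec(\epsilon),\qquad\chi_i:=\log\{(1-m/n)s_i^\top(S_*^{(i)})^{-1}s_i\}.
\end{equation}
The vector $\chi$ is independent of $\mathcal F$.

The matrix $(S_*^{(i)})^{-1}-S_*^{-1}$ has rank one and norm $O(m/n)$. Applying (F4) to $(S_*^{(i)})^{-1}-I$, we get $s_i^\top(S_*^{(i)})^{-1}s_i=\tr S_*^{-1}/m+O_\prec(n^{-1/2})$, so $\osc\chi\prec n^{-1/2}$. Because $\sum_i\Pi_{ii}=m=\av{\rho^2}$, the left sides in (\ref{chi}) are neither all positive nor all negative. Thus
\begin{equation}\label{diagPi}
\chi_i\prec n^{-1/2},\qquad n\Pi_{ii}=\rho_i^2+O_\prec(m/\sqrt n).
\end{equation}

\emph{Step 2: the location.} Multiplying the $s_i$ by independent random signs preserves their law given $\mathcal F$, and multiplies $\Pi_{ij}$ by the $i$th and $j$th signs. By (F1) and (\ref{diagPi}), all $\mathcal F$-measurable vectors $x,y$ with entries $O_\prec(1)$ therefore satisfy
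\begin{equation}\label{signs}
(\Pi y)_i\prec\sqrt{m/n},\qquad x^\top\Pi y=(m/n)x^\top y+O_\prec(\sqrt m).
\end{equation}
In both cases $\av{\alpha^2}=1+O_\prec(m^{-1/2})$, so $\|(I-\Pi)\alpha\|^2\ge n/3$ w.o.p. Let $f$ be the unit vector along $(I-\Pi)\alpha$. Then $\sqrt nf_i\prec1$.

In the direct case, $H=\Pi+ff^\top$ and $\av{\alpha^2}=1$. So (\ref{signs}) gives $nf_i^2=\tilde u_i+O_\prec(\sqrt{m/n})$.

In the dual case, the range of $H$ is a hyperplane in the range of $\Pi+ff^\top$. It is orthogonal to $y=(\sqrt{\tilde u_i})$, because $\mathcal E$ contains the constant vectors. Hence $H=\Pi+ff^\top-f^*f^{*\top}$, where $f^*$ is the unit vector along $\Pi y+(f^\top y)f$. As $\alpha^\top y=\sum_iw_i$, (\ref{signs}) shows that $f^\top y$ is positive and of exact order $\sqrt n$ w.o.p., and that $\|\Pi y\|^2\prec m$. It follows that $\sqrt n(f_i^*-f_i)\prec\sqrt{m/n}$.

In both cases we have shown that $nH_{ii}-\tau_i=n\Pi_{ii}-\rho_i^2+O_\prec(\sqrt{m/n})$. On $[m/2,3m/2]$, the first two derivatives of $x\mapsto\logit(x/n)$ are $O(1/m)$ and $O(1/m^2)$. With $\tau_i-\rho_i^2\prec1$, relations (\ref{chi}) and (\ref{diagPi}) thus give
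\begin{equation}\label{resid}
\zeta_i=\pm\chi_i+O_\prec(\epsilon)\prec n^{-1/2},\qquad nH_{ii}=m(1+O_\prec(m^{-1/2})).
\end{equation}

\emph{Step 3: the rows of $K$.} Consider $\theta^0=(\log w_i)$, for which $\osc(\tilde\theta-\theta^0)\prec m^{-1/2}$. Let $p_i$ be as in the proof of Lemma \ref{lem:stab}, evaluated at $\theta^0$. By (\ref{resid}) and Lemma \ref{lem:stab}(i), $\|p_i\|^2$ is of exact order $m/n$ w.o.p. Moreover, $p_i\perp e_i$, and $\omega^\top p_i=(1-h_i)\omega_i\prec n^{-1/2}$ because $P(\theta^0)\omega=\omega$. So the component of $p_i/\|p_i\|$ in the span of $e_i$ and $\omega$ is $O_\prec(m^{-1/2})$.

Given $w$, the law of $P(\theta^0)$ is invariant under the orthogonal maps that fix $\omega$. The remaining component of $p_i$ therefore has a uniform direction in $\{e_i,\omega\}^\perp$. On an enlarged probability space we can thus find vectors $g_i$, each standard Gaussian in $\R^n$ given $w$, such that $\big\|p_i/\|p_i\|-g_i/\sqrt n\big\|\prec m^{-1/2}$. By Lemma \ref{lem:stab}(i) again,
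$$\sum_j|K_{ij}-g_{ij}^2/n|\prec m^{-1/2}.$$
W.o.p., each $g_i$ has at least $3n/4$ coordinates with $g_{ij}^2\ge1/25$, so we can take $\kappa=1/100$. Furthermore, for $y_i:=w_i-1$, fact (F1) gives
\begin{equation}\label{Ky}
(Ky)_i\prec m^{-1/2}.
\end{equation}

\emph{Step 4: averaging.} Lemma \ref{lem:stab}(ii) now yields $\Delta_i\prec n^{-1/2}$. In (\ref{lin}), we then have $c_i\Delta_i\prec n^{-1/2}/m$ and $((\bar K-K)\Delta)_i\prec1/n$. With $y_i=w_i-1$, we obtain
$$\av{y\Delta}=\av{y\,(K\Delta)}\mp\av{y\chi}+O_\prec(\epsilon).$$
As $\chi$ is independent of $w$, (F1) gives $\av{y\chi}\prec1/n$. By (\ref{resid}), $K_{ij}=K_{ji}(1+O_\prec(m^{-1/2}))$. Hence $\av{y\,(K\Delta)}=\av{\Delta\,(Ky)}+O_\prec(\epsilon)$, which is $O_\prec(\epsilon)$ by (\ref{Ky}). Finally, $\av{\tilde u\Delta}\prec1/n$ and $\tilde u_i-w_i\prec m^{-1/2}$, so that
$$-\av\Delta=\av{(\tilde u-1)\Delta}+O_\prec(1/n)=\av{y\Delta}+O_\prec(\epsilon)\prec\epsilon.\eqno\square$$

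\subsection*{Proof of Lemma \ref{lem:score}}

By Theorem \ref{th:approx}, replacing $\hat T$ with $\tilde T$ in (\ref{profile}) costs $\oP(n^{-1/2}+r^{-3})$. In the dual case, this is seen by distinguishing $r\ge n^{1/8}$ from $r<n^{1/8}$.

\emph{Direct case.} Here $\delta_n\to0$. Let $u_i(\nu,\sigma)=(\nu+k)/(\nu+e^\sigma\|X_i\|^2)$ and $u_i^0=u_i(\nu_0,0)$. Then
\begin{equation}\label{derivs}
\partial_\nu\log u=\frac{1-u}{\nu+k},\qquad\partial_\sigma\log u=\frac{\nu u}{\nu+k}-1.
\end{equation}
Near $(\nu_0,0)$, the first and second derivatives of $u_i$ and $\log u_i$ are thus bounded by $C(1+u_i^0)^3$, with $C$ free of $k$. The moments of $u_i^0$ and $\log u_i^0$ are bounded uniformly in $k$. So the averages of $u_i$ and $\log u_i$ admit first-order Taylor expansions, with expected derivatives as coefficients and remainder $\oP(|\nu-\nu_0|+|\sigma|)$.

At $(\nu_0,0)$, the expected $\sigma$-derivative of $u$ is $-k/(\nu_0+k+2)\le-1/(\nu_0+3)$. As $\av u$ is monotone in $\sigma$, it follows that $\log\gamma=\OP(n^{-1/2}+|\nu-\nu_0|)$. Next, $-\tilde T$ is the value of $\av{\log u-\beta(u-1)}$ at $(\nu,\log\gamma)$. The expected $\sigma$- and $\nu$-derivatives of this average are $0$ and $2k/(\nu_0(\nu_0+k)^2)$. Since
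$$\varphi'(\nu_0)-\varphi'(\nu_0+k)+\frac{2k}{\nu_0(\nu_0+k)^2}=-2\mathcal I_k,$$
the expansion holds with $N_n=(n\mathcal I_k)^{-1/2}\sum_i\mathcal S(u_i^0)$. This is asymptotically standard normal by Lyapunov's theorem.

\emph{Dual case.} Here $\varphi(\nu+k)=O(1/n)$ and $\mathcal I_k\to\mathcal I_\infty$. Keep the notation of (\ref{dual2}), and put $m_j=\av{(\tilde u-1)^j}$ and $q=2/\nu_0$. By Lemma \ref{lem:apriori}, all empirical moments of $\tilde u$ are $\OP(1)$, uniformly in $\nu\le\log^2r$. Taking logarithms in (\ref{dual2}), we get
\begin{align}
\tilde T&=T(\log x)-\log(1+\lambda m_2)+\av{\log(1+\lambda(\tilde u-1))}\nonumber\\
&=T(\log x)-\lambda m_2+\tfrac12\lambda^2(m_2^2-m_2)+\OP(\lambda^3).\label{Tdual}
\end{align}

Now let $\nu$ stay bounded, and let $V_j$ be the $j$th empirical central moment of $x/\av x=\tilde u\{1+\lambda(\tilde u-1)\}/(1+\lambda m_2)$. Expanding in $\lambda$,
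$$V_2=m_2+2\lambda(m_3+m_2-m_2^2)+\OP(r^{-2}),\qquad V_3=m_3+\OP(r^{-1}).$$
On the other hand, the moments of $x_i=w_i\xi_i$ give
$$V_2=q+2(1+q)/r+\OP(n^{-1/2}),\qquad V_3=2q^2+\OP(r^{-1}+n^{-1/2}).$$
Solving for $m_2$,
\begin{equation}\label{m2}
m_2=q+2(1+q)(1-aq)/r+\OP(r^{-2}+n^{-1/2}).
\end{equation}

Next, $T(\log x)=\av{x-1-\log x}+\OP(1/n)$. Each summand has mean $\varphi(\nu_0)+\varphi(r)$, and differs from $w_i-1-\log w_i$ by a variable of variance $O(1/r)$. Let
$$\mathcal S_\infty(w):=\tfrac12\{\varphi(\nu_0)+\log w-w+1\},\qquad N_n:=(n\mathcal I_k)^{-1/2}\sum_i\mathcal S_\infty(w_i).$$
The variable $\mathcal S_\infty(w_i)$ is centered with variance $\mathcal I_\infty$, so $N_n\stackrel{\mathcal L}\to\mathcal N(0,1)$. Combining (\ref{stirling}), (\ref{Tdual}) and (\ref{m2}),
\begin{align}
\tilde T(\nu)={}&\varphi(\nu_0)-2\sqrt{\mathcal I_k/n}\,N_n+\frac{1-aq}r\nonumber\\
&+\frac1{r^2}\Big\{\frac13-2a(1+q)(1-aq)+\frac{a^2q(q-1)}2\Big\}+\OP(r^{-3})+\oP(n^{-1/2}).\label{Texp}
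\end{align}
At $a=\nu_0-1$, the terms in $1/r$ and $1/r^2$ add up to $-2\sqrt{\mathcal I_k/n}\,\delta_n$. At other values they change by $O(|\nu-\nu_0|/r)$. As $\varphi'(\nu_0)=-2\mathcal I_\infty$, the expansion follows from (\ref{profile}).

\emph{Local alternatives.} In both constructions, the true tail weight enters only through the gamma law of the $w_i$. This family is locally asymptotically normal with score $\mathcal S_\infty$, so the remainder bounds carry over by contiguity. In the dual case, the covariance of $N_n$ with $n^{-1/2}\sum_i\mathcal S_\infty(w_i)$ is $\sqrt{\mathcal I_k}+o(1)$. In the direct case it is $\sqrt{\mathcal I_k}$, because ${\rm E}[\mathcal S_\infty(w_i)\mid X_i]$ is the score for $\nu$ in the $t$ model. Le Cam's third lemma completes the proof.\hfill$\square$

\subsection*{Proof of Theorem \ref{th:cons}}

Let $L(\nu):=2(\ell(\nu)-\ell(\nu_0))/n$. In this proof, inequalities between random quantities hold with probability tending to one. Since $\hat T\ge0$, (\ref{profile}) implies, for $1\le A\le\nu\le\infty$,
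\begin{equation}\label{tail}
L(\nu)\le L(A)+2\min\{\log(\nu/A),\log(1+k/A)\}.
\end{equation}

\emph{Step 1: $k$ is constant.} With $\tilde T$ in place of $\hat T$, formula (\ref{profile}) is the profile score of the submodel $\mu=0$, $\Sigma=I/\gamma$. By Theorem \ref{th:approx} and the uniform law of large numbers, $L\to-2J$ in probability, uniformly on compact sets. Here $J(\nu)$ is the minimum over $\gamma$ of the Kullback--Leibler divergence of $f_{0,I/\gamma,\nu}$ from the true density.

The function $J$ is continuous and vanishes only at $\nu_0$. By Pinsker's inequality, $\liminf_{\nu\to\infty}J(\nu)>0$, because the true law is at a positive total variation distance from the centered spherical Gaussian laws. Taking $A$ large in (\ref{tail}) shows that $\hat\nu$ is consistent.

\emph{Step 2: $m\to\infty$.} We claim that $\hat T(\nu)\to\varphi(\nu_0)$ in probability, uniformly on $[1,\log^2m]$. By Theorem \ref{th:approx}, it suffices to consider $\tilde T$. In the dual case, use (\ref{Tdual}). In the direct case, write $\tilde u_i=(1+\lambda)x_i/(\gamma+\lambda x_i)$, now with $\lambda=\nu/k\to0$ and $x_i=w_i/\xi_i$. For $\gamma\in[1/2,2]$,
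$$|\tilde u_i-x_i/\gamma|+|\log\tilde u_i-\log(x_i/\gamma)|\le C\lambda(1+x_i^2),$$
and ${\rm E}x_i^2$ is bounded. Hence $\gamma=\av x+\oP(1)$ and $\tilde T=T(\log x)+\oP(1)=\varphi(\nu_0)+\oP(1)$.

For each small $\varepsilon>0$, it follows that $L'>0$ on $[1,\nu_0-\varepsilon]$, and that $L'$ is below a negative constant on $[\nu_0+\varepsilon,\log^2m]$. So the maximizers of $L$ on $[1,\log^2m]$ are consistent, the maximum is $\oP(1)$, and $L(\log^2m)\le-c\log^2m$ for some $c>0$.

In the direct case, and in the dual case with $m$ large, $\log k=O(\log m)$. Then (\ref{tail}) gives $L<0$ on $[\log^2m,\infty]$, and $\hat\nu$ is consistent. In all the cases treated so far, $n-k-d_n\to\infty$.

\emph{Step 3: large $\nu$ in the dual case with $r$ small.} By (\ref{gale}) and (F1), $B^\top B/n=I+O_\prec(n^{-1/2})$. Hence $n(1-h_i(0))\le2\|B_i\|^2$, and (\ref{Mbound}) gives $M(\nu)\le\OP(r^2)/\nu$ uniformly in $\nu>r+1$. On the other hand, if $A\le\min(\nu,k)$, then $\int_\nu^{\nu+k}\varphi\ge\log(1+A/\nu)\ge A/(2\nu)$. Therefore
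\begin{equation}\label{far}
\ell(\nu)<\ell(\infty)\text{ for all }\nu\in[A_n,\infty),\quad\text{provided }A_n/r^2\to\infty\text{ and }A_n\le k.
\end{equation}

\emph{Step 4: $r$ is small and $r\to\infty$.} By Step 2 and (\ref{tail}), $L<0$ on $[\log^2r,r^3]$. By (\ref{far}) with $A_n=r^3$, either $\hat\nu=\infty$, or $\hat\nu$ is one of the consistent maximizers of Step 2, at which $L=\oP(1)$. It remains to evaluate $L(\infty)$.

Jacobi's complementary minor identity, in an orthonormal basis adapted to $\mathcal E\oplus\mathcal E^\perp$, reads
$$\frac{|Y^\top UY|}{|Y^\top Y|}=|U|\,\frac{|B^\top U^{-1}B|}{|B^\top B|}.$$
Consequently,
\begin{equation}\label{Fdual}
F(\theta)=-r\av\theta-\log|B^\top U^{-1}B|+\log|B^\top B|.
\end{equation}
Take $\nu=\nu_0$. Since $v_i=(\gamma/\tilde u_i)^{1/2}B_i$, Theorem \ref{th:approx} and (\ref{gram}) give $\gamma B^\top\hat U^{-1}B/n=I+O_\prec(n^{-1/2})$. As $r\prec1$,
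$$M(\nu_0)=(r-a)\tilde T+r\log\gamma+\oP(1).$$
By (\ref{Texp}), $(r-a)\tilde T=(r-a)\varphi(\nu_0)+1-aq+\oP(1)$. By (\ref{dual2}) and (\ref{m2}), $r\log\gamma=aq+\oP(1)$. Using $r-a=n-k-\nu_0$, (\ref{profile}) and (\ref{stirling}), we arrive at
\begin{align*}
-L(\infty)&=(n-k-\nu_0)\varphi(\nu_0)+1-\log\frac n{4\pi}+G(\nu_0)+\oP(1)\\
&=\varphi(\nu_0)(n-k-d_n)+\oP(1).
\end{align*}
This decides between the two candidates as the theorem states.

\emph{Step 5: $r$ is constant.} Apply the Cauchy--Binet formula and the inequality of arithmetic and geometric means in (\ref{Fdual}). With $J$ running over the sets of $r$ rows,
$$F(\theta)\le\log|B^\top B|-\log\binom nr-\binom nr^{-1}\sum_J\log|B_J|^2\qquad\text{for all }\theta.$$
The first two terms together converge in probability to $\log r!$. The variable $|B_J|^2$ is distributed as the product of three factors: $\prod_{i\in J}w_i$, the Beta$((n-r)\nu_0/2,r\nu_0/2)$ variable $1-\sum_{i\in J}\omega_i^2$, and the squared determinant of an $r\times r$ standard Gaussian matrix. So $\log|B_J|^2$ is bounded in $L^1$, and $M(\nu)\le M(1)=\OP(1)$.

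By (\ref{profile}), uniformly for $\nu\le\log n$,
\begin{equation}\label{fixedr}
2(\ell(\infty)-\ell(\nu))/n\ge\log(k/\log n)-\OP(1)\to\infty.
\end{equation}
Together with (\ref{far}) for $A_n=\log n$, this gives $\hat\nu=\infty$.

\emph{Step 6: the expansions.} In case (i), $r\to\infty$ and $\hat\nu$ is consistent, so $\ell'(\hat\nu)=0$. Also $\sqrt n/r^3=o(|\delta_n|)$. Lemma \ref{lem:score} gives the expansion of $\hat\nu$. Integrating it from $\nu_0$ to $\hat\nu$ gives that of $\Lambda$.\hfill$\square$

\subsection*{Proof of Theorem \ref{th:wilks}}

If $r/R_n$ tends to $\infty$ or to $c\in(0,\infty)$, then $\delta_n$ tends to $0$ or to $\delta$, respectively. Theorem \ref{th:cons}(i) and Lemma \ref{lem:score} give (ii), the sufficiency in (i) and, by contiguity, the power formula.

Now let $r/R_n\to0$. If $r$ is constant, (iii) follows from (\ref{fixedr}) and Theorem \ref{th:cons}(ii). If $r\to\infty$, then $|\delta_n|\to\infty$ and $\delta_n/\sqrt n\to0$. Integrating the expansion of Lemma \ref{lem:score},
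$$\Lambda\ge2\{\ell(\nu_0+\delta_n/\sqrt{n\mathcal I_k})-\ell(\nu_0)\}=\delta_n^2(1+\oP(1)).$$
By Steps 2 and 4 of the preceding proof, with probability tending to one, $\hat\nu$ is either $\infty$ or a consistent root of $\ell'$. Such a root is at distance $|\delta_n|(1+\oP(1))/\sqrt{n\mathcal I_k}$ from $\nu_0$. This proves (iii).

If $r/R_n$ does not tend to infinity, then (ii) or (iii) applies along a subsequence. Since $\delta\ne0$, the necessity in (i) follows.\hfill$\square$

\subsection*{Proof of Theorem \ref{th:mecov}}

We are in the direct case. Let $x_i=(1-2/\nu_0)\|X_i\|^2/k$. These variables have mean one and bounded fourth moments, so $\max_ix_i=\OP(n^{1/4})$. Put $A=k\av{xss^\top}-I$. Then $\|A\|_F=\OP(1)$ by a variance computation, and $\|A\|=\OP(n^{-1/5})$ by (F2).

Up to a negligible factor $1+O(1/n)$, the scatter estimator is $I+A-(1-2/\nu_0)\bar X\bar X^\top$. We have $\|\bar X\|=\OP(n^{-1/4})$ and $1/\|X_i\|\prec n^{-1/4}$. Conditioning on $w$ and $z_i$ shows that $\max_i|s_i^\top\bar X|=\OP(n^{-1/2}\log n)$. Expanding the inverse, the $i$th squared Mahalanobis distance is thus $\|X_i\|^2(1+\varepsilon_i)$, where uniformly in $i$,
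$$\varepsilon_i=-s_i^\top As_i+s_i^\top A^2s_i+\OP(n^{-3/5}).$$
Since ${\rm E}(s_i^\top As_i)^2=O(1/n)$, we have $\av{\varepsilon^2}=\OP(n^{-4/5})$. By (\ref{score}), (\ref{derivs}) and $u_i^0\prec1$,
$$Q_{MeCov}=N_n+\tfrac12\sqrt{n/\mathcal I_k}\,\av{y\varepsilon}+\oP(1),\qquad y_i:=(\beta u_i^0-1)\Big(1-\frac{\nu_0u_i^0}{\nu_0+k}\Big).$$

The $y_i$ are centered and independent of the $s_i$, so $C=\av{yss^\top}$ satisfies $\|C\|_F=\OP(n^{-1/2})$. Hence $|\tr(A^2C)|\le\|A\|\,\|A\|_F\|C\|_F=\oP(n^{-1/2})$. Moreover,
$$\tr(AC)=\frac1{n^2}\sum_{i,j}y_i\{kx_j(s_i^\top s_j)^2-1\}=\frac kn\av{yx}+\OP(1/n),$$
because the terms with $i\ne j$ form a degenerate $U$-statistic whose kernel has bounded variance. Finally, $\av{yx}$ converges in probability to $(1-2/\nu_0){\rm E}[(w_1-1)/w_1]=-2/\nu_0$. Therefore $\sqrt n\av{y\varepsilon}\to2c/\nu_0$ in probability, and the result follows.\hfill$\square$

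\section*{References}
{\small
\begin{description}\itemsep0pt
\item Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. \emph{Electron. J. Stat.} 8.
\item Barthe, F. (1998). On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134.
\item Couillet, R., Pascal, F. and Silverstein, J. W. (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples. \emph{J. Multivariate Anal.} 139.
\item Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains I. \emph{Theory Probab. Appl.} 1.
\item Erd\H os, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14.
\item Fern\'andez, C. and Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. \emph{Biometrika} 86.
\item Franks, C. and Moitra, A. (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. \emph{Proc. COLT}.
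\item Frick, F., Newman, A. and Pegden, W. (2025). Youden's demon is Sylvester's problem. \emph{Mathematika} 71.
\item He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika} 108.
\item Kabluchko, Z. (2026). Random polyhedral cones I: distributional results via Gale duality. arXiv:2602.08581.
\item Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.} 19.
\item Ley, C. and Neven, A. (2013). Efficient inference about the tail weight in multivariate Student $t$ distributions. arXiv:1305.4792.
\item Liu, C. and Rubin, D. B. (1995). ML estimation of the $t$ distribution using EM and its extensions, ECM and ECME. \emph{Statist. Sinica} 5.
\item Ng, A., Zhu, S., Zhang, A. G. and Reid, N. (2026). Robust regression with Student's t: the role of degrees of freedom. arXiv:2603.00269.
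\item Ollila, E., Palomar, D. P. and Pascal, F. (2023). Affine equivariant Tyler's M-estimator applied to tail parameter learning of elliptical distributions. arXiv:2305.04330.
\item Pascal, F., Ollila, E. and Palomar, D. P. (2021). Improved estimation of the degree of freedom parameter of multivariate $t$-distribution. \emph{Proc. EUSIPCO}.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16.
\item Romanov, E., Kur, G. and Nadler, B. (2023). Tyler's and Maronna's M-estimators: non-asymptotic concentration results. \emph{J. Multivariate Anal.} 196.
\item Sur, P., Chen, Y. and Cand\`es, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
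\item Zhang, T., Cheng, X. and Singer, A. (2016). Mar\v cenko--Pastur law for Tyler's M-estimator. \emph{J. Multivariate Anal.} 149.
\end{description}}

\end{document}
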